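# Stationary points and spurious local minima of a pseudospectral method for continuous-time fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Legendre pseudospectral method turns the minimization of a ratio of two integrals into a nonconvex nonlinear program. Its convergence theory concerns global minimizers, whereas solvers return stationary points. In this paper, we study these points for $C^1$ data, a positive denominator and a compact convex control set. Suppose that the dynamics is affine in the control, that the numerator and denominator are convex and concave quadratics in the control, and that the optimal value is positive. If the constraint tolerance satisfies $\delta_N\to0$ and $N\delta_N\to\infty$, we prove that all discrete stationary points asymptotically satisfy the Pontryagin principle and that their multipliers approximate the costate. We then show that the quadratic dependence cannot be dropped. Every nonquadratic $\varphi\in C^3(\mathbb R)$ with $\varphi''>0$ is the control cost of a problem that has only global minima, but whose discretization has exponentially many local minimizers with values bounded away from the optimum. Finally, two examples show that the convergence statement fails whenever $\liminf N\delta_N=0$.

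2020 *Mathematics Subject Classification.* 49M25; 49M37; 65K05; 90C32.

*Keywords.* Continuous-time fractional programming, Legendre pseudospectral method, Stationary points, Spurious local minima.

## 1. Introduction

A fractional programming problem asks for the smallest value of a ratio. A basic fact of the subject is that a nonnegative convex function divided by a positive concave function has only global minima [16]. In continuous-time nonlinear fractional programming (CTNFP), both terms are integrals. Zalmai [20] developed optimality conditions and duality in continuous time. Bykadorov et al. [5] and Wen and Wu [18] solved linear classes by the parametric approach of Dinkelbach [7]. Yang, Noori Skandari and Zhang [19] avoided the parameter by making the two integrals into states and applying the Legendre pseudospectral method [8]. Their convergence theorem concerns global minimizers of the discrete-time (DT) problem, relaxed by a tolerance $\delta_N$. It requires that a subsequence of the interpolated controls and state derivatives converge uniformly [19, Assumption 1].

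The DT problem is generally nonconvex, even for a convex-over-concave ratio, and in [19] it is solved by a local solver. Its reliability therefore depends on its stationary points. Their convergence is part of Polak's notion of a consistent approximation [14], and was established for Runge–Kutta schemes in [15]. For the Legendre method, Gong et al. [10] obtained convergence of multipliers under additional closure conditions and convergence hypotheses. Kang [13] removed the compactness hypothesis for global minimizers of feedback linearizable problems with regularizing constraints. For Gauss and Radau points, Hager et al. [11, 12] found a discrete local minimizer near a coercive solution. Garg et al. [9] observed that the Lobatto adjoint system has a null space that makes the multipliers oscillate, and the schemes in [1, 21] remove it. Local minima caused by other discretizations are reported in [2, 4]. We know of no result covering all stationary points of the Legendre method.

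In this paper, we show that the null space can also corrupt the controls, and we give conditions under which it cannot. We assume $C^1$ data, dynamics of linear growth, a positive denominator and a compact convex control set.

The positive result, Theorem 5.2, concerns control-affine dynamics with integrands that are convex and concave quadratics in the control. The optimal value must be positive unless the denominator is affine in the control. The dependence on the state may be nonlinear and nonconvex. If $\delta_N\to0$ and $N\delta_N\to\infty$, every sequence of discrete stationary points is asymptotically stationary for the CTNFP problem. Neither [19, Assumption 1], closure conditions nor a constraint qualification is needed. Under strict convexity in the control and a nondegeneracy condition, the theorem also covers interior local minimizers of $C^2$ problems with smaller or zero tolerance.

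The negative result, Theorem 6.1, shows that among scalar $C^3$ control costs with positive second derivative, only the quadratic ones are always safe. Every other cost produces, for suitable affine terms and control bounds, exponentially many spurious local minimizers that survive refinement.

The paper is organized as follows. Section 2 states the problem and Section 3 describes the method. Section 4 analyzes the multipliers. Section 5 proves the convergence theorem, and Section 6 constructs the spurious minimizers. Section 7 gives two examples with small tolerances, and Section 8 concludes.

## 2. Problem statement

After scaling time, we consider the CTNFP problem

$$\text{Minimize}\quad J(u)=\frac{\int_{-1}^1 f(t,x,u)\,dt}{\int_{-1}^1 g(t,x,u)\,dt}\tag{1}$$

$$\text{subject to}\quad \dot x=h(t,x,u),\quad x(-1)=\alpha\in\mathbb R^n,\quad u(t)\in U.\tag{2}$$

Throughout, $U\subset\mathbb R^m$ is compact and convex, $f,g,h$ are $C^1$, and $|h|\le C(1+|x|)$ for $u\in U$. The denominator is at least $g_*>0$ for every measurable control with values in $U$. We put $\lambda^*=\inf J$.

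For a control $u$ with state $x$, define the Hamiltonian and the costate by

$$H=f-J(u)\,g+p\cdot h,\qquad \dot p=-H_x,\qquad p(1)=0.$$

As in [14], we measure stationarity by an optimality function,

$$\Theta(u)=\int_{-1}^1\max_{v\in U}\,H_u(t,x,u,p)\cdot(u(t)-v)\,dt\ge0.$$

If $H$ is convex in the control, then $\Theta(u)\ge\int(H-\min_UH)\,dt$, and $\Theta(u)=0$ is the Pontryagin principle.

**Assumption Q.** The functions $h,f,g$ are polynomials in $u$ of degrees at most $1,2,2$, with $C^1$ coefficients depending on $(t,x)$. They satisfy $f_{uu}\succeq0\succeq g_{uu}$. Either $\lambda^*>0$ or $g_{uu}\equiv0$.

We call Assumption Q *strict* if $f_{uu}-g_{uu}\succ0$ everywhere. We call the problem *convex–concave* if $h$ is affine, $f$ is convex and $g$ is concave in $(x,u)\in\mathbb R^n\times U$, and either $\lambda^*>0$ or $g$ is affine.

**Lemma 2.1.** *i) For a convex–concave problem, $J(u)-\lambda^*\le\Theta(u)/g_*$.*

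*ii) If Assumption Q is strict and $\Theta(u_j)\to0$, then a subsequence of $u_j$ converges in $L^2$ to a control satisfying the Pontryagin principle.*

*Proof.* i) Put $\lambda=J(u)$. The functional $\int(f-\lambda g)\,dt$ is convex in the control, vanishes at $u$, and has gradient $H_u$ there. Hence it is at least $-\Theta(u)$ at every admissible $v$. This gives $\lambda-J(v)\le\Theta(u)/g_*$.

ii) Along a subsequence, the values $J(u_j)$ converge, and the states and costates converge uniformly. By strong convexity, the pointwise minimizers $v_j$ of $H$ converge uniformly, and $\|u_j-v_j\|_{L^2}^2\le C\Theta(u_j)$. We pass to the limit in the state and costate equations. □

## 3. Legendre pseudospectral method

Following [19], we introduce states $y,z$ with $\dot y=f$ and $\dot z=g$. Put

$$\xi=(x,y,z)\in\mathbb R^d,\qquad \Phi=(h,f,g),\qquad d=n+2.$$

Let $L_N$ be the Legendre polynomial of degree $N$, and let $\tau_0<\dots<\tau_N$ be the roots of $(1-t^2)L_N'(t)$. The unknowns are $\lambda$, the controls $u_k$, and a polynomial $\xi$ of degree at most $N$. We write $\xi_k=\xi(\tau_k)$, $\Phi_k=\Phi(\tau_k,x_k,u_k)$ and $r_k=\xi'(\tau_k)-\Phi_k$. The DT problem is

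$$\text{Minimize}\quad\lambda\tag{3}$$

$$\text{subject to}\quad |r_k|_\infty\le\delta_N,\quad u_k\in U,\quad k=0,\dots,N,\tag{4}$$

$$|y_N-\lambda z_N|\le\delta_N,\qquad|\xi_0-(\alpha,0,0)|_\infty\le\delta_N.\tag{5}$$

We always assume $0\le\delta_N\to0$. When $\delta_N=0$, the constraints are read as equalities. Apart from the control set, this is the problem of [19]. The computations there use $\delta_N=0$, and the analysis uses $\delta_N=(N-1)^{3/2-j}$ with $j\ge2$. Thus $N\delta_N\to\infty$ for $j=2$, and $N\delta_N\to0$ for $j\ge3$.

Put

$$P_k=L_N(\tau_k),\qquad \sigma_k=\operatorname{sign}P_k=(-1)^{N-k},\qquad w_k=\frac{2}{N(N+1)P_k^2}.$$

The quadrature with weights $w_k$ is exact up to degree $2N-1$ [6]. We write $\|a\|_N^2=\sum w_k|a_k|^2$. The polynomials $L_0,\dots,L_N$ are orthogonal for this norm. Their norms equal their $L^2$ norms, except that $\|L_N\|_N^2=2/N$ exceeds $2/(2N+1)$.

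Nodal values $a_k$ therefore come from a polynomial of degree less than $N$ exactly when $\sum w_kP_ka_k=0$. Every feasible point satisfies the $d$ *hidden constraints*

$$\sum_{k=0}^Nw_kP_k(\Phi_k+r_k)=0.\tag{6}$$

Conversely, if $\Phi$ does not depend on $x$, any $u_k,r_k,\xi_0$ satisfying (6) determine $\xi$, and $\xi_N-\xi_0=\sum w_k(\Phi_k+r_k)$.

Define

$$\rho(t)=(1-t^2)^{1/4},\qquad \rho_k=\sqrt{(N+1)w_k/\pi},\qquad S_k=\sigma_k/\rho_k=\sqrt{\pi N/2}\;P_k.$$

Then $w_kS_k=\pi\sigma_k\rho_k/(N+1)$ and $\|S\|_N^2=\pi$. We use three classical facts [17, Theorems 7.3.1 and 8.9.1, and (15.3.10)]:

- The numbers $|P_k|$ decrease from each end towards the middle.
- Uniformly in $k$, we have $\tau_k=-\cos(k\pi/N+O(1/N))$.
- Uniformly on compact subsets of $(-1,1)$, we have $Nw_k/\pi-\sqrt{1-\tau_k^2}\to0$.

They imply

$$\max_k|\rho_k-\rho(\tau_k)|\to0,\qquad \sum_{k<N}|\rho_{k+1}-\rho_k|\le C,\tag{7}$$

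and, for continuous $F$ and either sign,

$$\frac{\pi}{N+1}\sum_{\sigma_k=\pm1}F(\tau_k,\rho_k)\to\frac12\int_{-1}^1\frac{F(t,\rho(t))}{\rho(t)^2}\,dt.\tag{8}$$

Divide $[-1,1]$ into consecutive cells of lengths $w_0,\dots,w_N$. For nodal values $a_k$, let $\tilde a$ be the step function equal to $a_k$ on the $k$th cell. In particular, $\tilde u$ is an admissible control.

**Lemma 3.1.** *There are numbers $\varepsilon_N\to0$ with the following property. If $v$ is a polynomial of degree at most $N+1$ and $a_k=v'(\tau_k)$, then $\|v'\|_{L^2}\le\|a\|_N$ and*

$$|\tilde v(t)-v(t)|+\Big|v(t)-v(-1)-\int_{-1}^t\tilde a\Big|\le\varepsilon_N\|a\|_N,\qquad -1\le t\le1.$$

*Proof.* The first bound follows by expanding $v'$ in Legendre polynomials. The quadrature measures converge weakly to Lebesgue measure, so their distribution functions converge uniformly. Hence the largest distance between a node and a point of its cell tends to zero. The Cauchy–Schwarz inequality then bounds $\tilde v-v$.

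For a fixed polynomial $\psi$ and $N>\deg\psi$, exactness of the quadrature gives

$$\int\psi\,(v'-\tilde a)=\int(\tilde\psi-\psi)\,\tilde a=o(1)\|a\|_N.$$

Also $\|v'-\tilde a\|_{L^2}\le2\|a\|_N$. The estimate therefore extends uniformly to $\psi$ in any compact subset of $L^2$, and the indicators of the intervals $[-1,t]$ form such a set. □

**Lemma 3.2.** *Along any sequence of feasible points with $N\to\infty$, the polynomials $\xi$ are bounded in $H^1$ and differ uniformly by $o(1)$ from the exact trajectories of $\tilde u$. Hence $z_N\ge g_*/2$ eventually, and $\lambda-J(\tilde u)\to0$. If $N\delta_N\to\infty$, the DT problem has a minimizer for all large $N$.*

*Proof.* Let $X=\max|x(t)|$. Lemma 3.1 gives

$$|x(t)|\le C+C\int_{-1}^t|x|+C\varepsilon_N(1+X).$$

By Gronwall's inequality, $X$ is bounded, and hence so is $\|\xi'\|_{L^2}$. Since $\Phi$ is Lipschitz on bounded sets, a second application compares $\xi$ with the exact trajectory.

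For the last statement, take a constant control. The derivative of its trajectory is $C^1$, so by Jackson's theorem it is within $O(1/N)$ of a polynomial of degree $N-1$. Integrating this polynomial gives a point with defects $O(1/N)\le\delta_N$. The feasible set is thus nonempty, closed and bounded. □

## 4. Analyzing the multipliers of the discrete-time problem

We call a feasible point *stationary* if it satisfies the Fritz John conditions. Every local minimizer is stationary. The Lagrangian is

$$\nu_0\lambda+\nu(y_N-\lambda z_N)+\mu_*\cdot\xi_0-\sum_kw_k\,\mu_k\cdot r_k,\qquad \nu_0\ge0.$$

Differentiation in $\lambda$ gives $\nu_0=\nu z_N$, and differentiation in $\xi_0$ determines $\mu_*$ linearly from $(\nu,\mu)$. Hence, for large $N$, we have $\nu\ge0$ and may normalize

$$\nu+\|\mu\|_N=1.\tag{9}$$

The point is a Karush–Kuhn–Tucker (KKT) point if $\nu>0$.

Let $A_k$ and $B_k$ be the Jacobians of $\Phi$ in $\xi$ and $u$ at the $k$th node, and put $\ell=(0,1,-\lambda)$. The conditions include

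$$\sum_kw_k\,\mu_k\cdot\big(v'(\tau_k)-A_kv(\tau_k)\big)=\nu\,\ell\cdot v(1)\quad\text{if }\deg v\le N,\ v(-1)=0,\tag{10}$$

$$\mu_k\cdot B_k(u-u_k)\ge0\quad\text{for all }u\in U,\tag{11}$$

$$\mu_k\cdot r_k=-\delta_N|\mu_k|_1.\tag{12}$$

The next lemma separates the null space found in [9] from the rest of the multiplier. Neither lemma of this section uses (12).

**Lemma 4.1.** *Let (9) and (10) hold. Let $a$ be the interpolating polynomial of $a_k=A_k^T\mu_k$, and put $q(t)=\nu\ell+\int_t^1a$ and $q_k=q(\tau_k)$. Then there are $c,c'\in\mathbb R^d$ such that*

$$\mu_k=q_k+S_k(c+\tau_kc'),\qquad \|q\|_{H^1}+|c|\le C,\qquad |c'|\le C/N.\tag{13}$$

*The last two components of $q$ are the constants $\nu$ and $-\nu\lambda$.*

*Proof.* Regard $\mu$ as a polynomial of degree at most $N$. Integration by parts turns (10) into

$$\mu'(\tau_k)=-a_k\quad(0<k<N),\qquad \mu(1)-w_N\mu'(1)=\nu\ell+w_Na_N.\tag{14}$$

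Let $\hat a$ be the coefficient of $L_N$ in $a$. Then $|\hat a|\le\sqrt{N/2}\,\|a\|_N\le C\sqrt N$. The polynomial

$$\mu^\circ=q+\hat a\int_1^tL_N+\frac{\hat a}{N}L_{N-1}$$

has degree at most $N$. Since $L_{N-1}'=tL_N'-NL_N$, its derivative is $-a+(\hat a/N)\,tL_N'$. Since $w_NL_N'(1)=1$, it satisfies (14).

The derivative of $\mu-\mu^\circ$ vanishes at the interior nodes, so $\mu-\mu^\circ=c_0+c_1L_N$. The endpoint condition gives $c_0=0$. At the nodes, $\int_1^tL_N$ vanishes and $L_{N-1}(\tau_k)=\tau_kP_k$. Thus

$$\mu_k=q_k+(c_1+\tau_k\hat a/N)P_k,$$

which is the required form with $|c'|\le C/N$. Lemma 3.1 bounds $q$, and then (9) bounds $c$. The last assertion holds because $\Phi$ does not depend on $y$ or $z$. □

We will use (13) in the form

$$\hat\mu_k:=\rho_k\mu_k=\rho_kq_k+\sigma_kc+O(1/N).\tag{15}$$

If $c$ does not tend to zero, even and odd nodes see different Hamiltonians. Define

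$$\operatorname{osc}_N=\frac1N\sum_{k<N}|u_{k+1}-u_k|.$$

**Lemma 4.2.** *Consider feasible points satisfying (9)–(11), with $N\to\infty$. Let $p$ be the costate of $\tilde u$. If $c\to0$ or $\operatorname{osc}_N\to0$, then*

$$q-\nu(p,1,-\lambda)\to0\ \text{ uniformly},\qquad \nu\,\Theta(\tilde u)\to0.$$

*If $c\to0$, then also $\liminf\nu>0$ and $\|\mu/\nu-(p,1,-\lambda)\|_N\to0$.*

*Proof.* By Lemma 3.1, $q(t)=\nu\ell+\int_t^1\tilde a+o(1)$. Insert (13) into $a_k=A_k^T\mu_k$. The term with $c'$ contributes $O(1/N)$. Up to $O(1/N)$, the term with $c$ contributes a partial sum of $\frac{\pi}{N+1}\sigma_k\rho_kA_k^Tc$. Grouping neighbours bounds this sum by

$$\frac{C|c|}{N}\Big(1+\sum_{k<N}|\rho_{k+1}A_{k+1}-\rho_kA_k|\Big).$$

This tends to zero in both cases, by (7) and the uniform continuity of $\Phi_x$. Thus $q(t)=\nu\ell+\int_t^1\tilde A^Tq+o(1)$. Lemma 3.2 and Gronwall's inequality give the first limit.

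Put $\theta_k=\max_{v\in U}q_k\cdot B_k(u_k-v)\ge0$. Then

$$\nu\Theta(\tilde u)=\sum w_k\theta_k+o(1)\le\frac CN\sum\rho_k\theta_k+o(1).$$

If $c\to0$, then (11) and (15) give $\rho_k\theta_k\le C(|c|+1/N)$. If $\operatorname{osc}_N\to0$, let $v$ attain $\theta_k$. By (11),

$$\hat\mu_k\cdot B_k(u_k-v)+\hat\mu_{k+1}\cdot B_{k+1}(u_{k+1}-v)\le0.$$

The left side equals $2\rho_k\theta_k$ up to an error whose mean absolute value over $k$ tends to zero. This proves the second limit.

Finally, if $c\to0$, then $\|\mu-\nu(p,1,-\lambda)\|_N\to0$. By (9), $\nu$ stays away from zero. □

## 5. Convergence of the stationary points

The main estimate tests the optimality condition at each node against the control at the next node. It depends on the trapezoidal rule being exact for the derivative of a quadratic function.

**Lemma 5.1.** *Let Assumption Q hold. Put $\Delta_k=u_{k+1}-u_k$ and $Q_k=(f_{uu}-\lambda g_{uu})(\tau_k,x_k)$. For large $N$, every feasible point satisfying (9)–(11) obeys*

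$$0\le\nu\sum_{k<N}\rho_k^2\,\Delta_k^TQ_k\Delta_k\le4\,c\cdot\sum_{k=0}^N\sigma_k\rho_kr_k+C.\tag{16}$$

*Proof.* Lemma 3.2 and Assumption Q give $Q_k\succeq0$. Let

$$E_k=|\tau_{k+1}-\tau_k|+|x_{k+1}-x_k|+|q_{k+1}-q_k|+|\rho_{k+1}-\rho_k|+1/N.$$

By (7) and the $H^1$ bounds, $\sum E_k\le C$. Condition (11) at nodes $k$ and $k+1$ gives

$$\hat\mu_k\cdot B_k\Delta_k-\hat\mu_{k+1}\cdot B_{k+1}\Delta_k\ge0.$$

Let $B_k'=\Phi_u(\tau_k,x_k,u_{k+1})$, so that $B_{k+1}=B_k'+O(E_k)$. By (15),

$$\rho_k\,q_k\cdot(B_k'-B_k)\Delta_k\le\sigma_k\,c\cdot(B_k+B_k')\Delta_k+CE_k.\tag{17}$$

Since $h$ is affine in $u$, the left side is $\nu\rho_k\Delta_k^TQ_k\Delta_k$. Since $\Phi$ is quadratic in $u$,

$$(B_k+B_k')\Delta_k=2\big(\Phi(\tau_k,x_k,u_{k+1})-\Phi_k\big)=2(\Phi_{k+1}-\Phi_k)+O(E_k).$$

Multiply (17) by $\rho_k$ and sum. By (7) and the hidden constraints (6),

$$\sum_{k<N}\sigma_k\rho_k(\Phi_{k+1}-\Phi_k)=-2\sum_k\sigma_k\rho_k\Phi_k+O(1)=2\sum_k\sigma_k\rho_kr_k+O(1).$$

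This gives (16). □

**Theorem 5.2.** *(Convergence) Let Assumption Q hold and $\delta_N\to0$. Let a feasible point of (3)–(5) be given for each $N$ in an infinite set, and suppose that one of the following holds.*

*(a) The points are stationary, and $N\delta_N\to\infty$.*

*(b) Assumption Q is strict, and the points are KKT points with $\|\mu\|_N/\nu$ bounded.*

*(c) Assumption Q is strict, the data are $C^2$, and the points are local minimizers with every $u_k$ in the interior of $U$. Moreover, for every $\bar c\in\mathbb R^d\setminus\{0\}$ and every continuous curve $x(\cdot)$, the function $u\mapsto\bar c\cdot\Phi(t,x(t),u)$ is nonconstant for some $t$.*

*Then $\Theta(\tilde u)\to0$ and $\lambda-J(\tilde u)\to0$. In case (a), every choice of multipliers has $\nu>0$ for large $N$ and satisfies $\|\mu/\nu-(p,1,-\lambda)\|_N\to0$, where $p$ is the costate of $\tilde u$.*

*Proof.* Lemma 3.2 gives $\lambda-J(\tilde u)\to0$. It suffices to prove the other claims along a subsequence of any given subsequence. Once multipliers are chosen, we may thus assume that $\nu$ converges, that $c\to\bar c$, and that $q\to\bar q$ and $x\to\bar x$ uniformly.

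**Case (a).** By Lemma 4.2, it is enough to show $\bar c=0$. By (7),

$$2\,c\cdot\sum_k\sigma_k\rho_kr_k=\sum_{i=1}^d\sum_{k<N}\rho_k\,\sigma_kc_i\,(r_{k,i}-r_{k+1,i})+O(\delta_N).\tag{18}$$

Components with $\bar c_i=0$ contribute $o(N\delta_N)$.

Suppose that $\bar c_i\ne0$. By (12), $r_{k,i}$ minimizes $\hat\mu_{k,i}\,r$ over $|r|\le\delta_N$. Hence

$$(\hat\mu_{k,i}-\hat\mu_{k+1,i})(r_{k,i}-r_{k+1,i})\le0.$$

By (15), the first factor is $2\sigma_k\bar c_i+o(1)$, uniformly in $k$. So every term of (18) with this $i$ is nonpositive for large $N$.

Since $\rho$ vanishes at the endpoints, there is a closed interval $I\subset(-1,1)$ of positive length on which $\rho|\bar q_i|<|\bar c_i|/2$. For $\tau_k\in I$, the sign of $\hat\mu_{k,i}$ is that of $\sigma_kc_i$. Thus each pair of neighbours in $I$ contributes $-2\rho_k|c_i|\delta_N$ to (18). A fixed positive fraction of the nodes lies in $I$.

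Consequently, $\bar c\ne0$ makes (18) at most $-\gamma N\delta_N$ for some $\gamma>0$ and all large $N$. This contradicts (16), because $N\delta_N\to\infty$.

**Case (b).** Here $\nu$ stays away from zero, and the $Q_k$ are uniformly positive definite. By (16),

$$\frac1N\sum_{k<N}\rho_k^2|\Delta_k|^2\le C(\delta_N+1/N).$$

Outside an arbitrarily small fraction of the indices, $\rho_k$ is bounded below. Hence $\operatorname{osc}_N\to0$, and Lemma 4.2 applies. This argument does not use (12).

**Case (c).** We use the following second-order condition of Arutyunov [3]. At a local minimizer of a $C^2$ problem with $K$ equality constraints, there are nonzero Fritz John multipliers and a subspace $\mathcal T$ on which the Hessian of the Lagrangian is positive semidefinite. The subspace $\mathcal T$ lies in the kernel of the constraint Jacobian and has codimension at most $K$ in the whole space.

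Apply this after fixing $r_k$, $\xi_0$ and $y_N-\lambda z_N$ at their given values. The resulting multipliers satisfy (9)–(11). If $\lim\nu>0$, the proof of case (b) applies. Suppose that $\nu\to0$.

A variation $(\lambda',v,\omega)\in\mathcal T$ of $(\lambda,\xi,u)$ satisfies

$$v'(\tau_k)=A_kv(\tau_k)+B_k\omega_k,\qquad v(-1)=0,\qquad \ell\cdot v(1)=\lambda'z_N.$$

Lemma 3.1 and Gronwall's inequality give

$$|\lambda'|+\|v\|_\infty\le C\max_t\Big|\int_{-1}^t\tilde B\tilde\omega\Big|+o(1)\|\omega\|_N.\tag{19}$$

In particular, $\omega$ determines the variation. Since $\dim\mathcal T\ge m(N+1)-d$, the vectors $\omega$ that occur form a subspace of codimension at most $d$.

We claim that $\bar c\cdot\Phi_{uu}(t,\bar x(t))=0$ for all $t$. Otherwise, by (13), there are a unit vector $e$, an interval $I$, a sign $\sigma$ and $\gamma>0$ such that, for large $N$,

$$e^T(\mu_k\cdot\Phi_{uu})\,e\le-\gamma\quad\text{whenever }\tau_k\in I,\ \sigma_k=\sigma.$$

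Take $\omega_k$ parallel to $e$ at these nodes and zero elsewhere. The dimension of this space tends to infinity. For fixed $M$, we can therefore choose a nonzero such $\omega$ that occurs in $\mathcal T$ and makes the integral in (19) vanish at $t=-1+2i/M$, $i=1,\dots,M$. Then (19) is at most $(CM^{-1/2}+o(1))\|\omega\|_N$. Since $\|\mu\|_N\le1$, the Hessian on this variation is at most

$$\big(-\gamma+CM^{-1/2}+o(1)\big)\|\omega\|_N^2.$$

This is negative for large $M$ and $N$, which proves the claim.

Hence $\Phi_u(t,\bar x(t),u)^T\bar c$ is a continuous function $b(t)$ independent of $u$. The controls are interior, so $B_k^T\hat\mu_k=0$. By (15) and $\nu\to0$,

$$\rho(\tau_k)\,h_u(\tau_k,\bar x(\tau_k))^T\bar q^{\,x}(\tau_k)+\sigma_kb(\tau_k)\to0$$

uniformly, where $\bar q^{\,x}$ consists of the first $n$ components. Subtracting consecutive indices gives $b\equiv0$. The hypothesis of (c) now gives $\bar c=0$, and Lemma 4.2 contradicts $\nu\to0$. □

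Lemma 2.1 gives the following consequence.

**Corollary 5.3.** *Under the hypotheses of Theorem 5.2, if the problem is convex–concave, then $\lambda\to\lambda^*$ and $J(\tilde u)\to\lambda^*$. If Assumption Q is strict, a subsequence of $\tilde u$ converges in $L^2$ to a Pontryagin extremal.*

The second example of [19] is convex–concave and meets the conditions on the data in case (c), after writing its control as $\cos t+v$ with $|v|\le1/10$. The proof also shows how to change the method for general data.

**Proposition 5.4.** *Let $\delta_N\to0$. The conclusions of Theorem 5.2(a) hold for all stationary points of each of the following variants.*

*i) Every component of $\xi$ may have degree $N+1$, as in [1, 21]. Neither Assumption Q nor a lower bound on $\delta_N$ is required.*

*ii) Only $y$ and $z$ may have degree $N+1$, so that the two integrals are evaluated by quadrature. Here $N\delta_N\to\infty$, and Assumption Q holds except that $f$ and $g$ may be any $C^2$ functions that are respectively convex and concave in $u$.*

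*Proof.* Lemmas 3.2, 4.1 and 4.2 are unchanged. In each component of raised degree, (10) also holds for $v=\int_{-1}^tL_N$, which vanishes at the nodes. Thus $\sum w_kS_k\mu_{k,i}=0$. Since $\sum\sigma_k\rho_kq_k=O(1)$, formula (13) gives $c_i=O(1/N)$.

In i), Lemma 4.2 finishes the proof. In ii), the last two components of $c$ are absorbed into $E_k$ in (17). The left side of (17) is nonnegative by convexity, and the right side now involves only $h$. So the right side of (16) is still nonnegative, which is all that case (a) uses. □

## 6. Spurious local minimizers for nonquadratic costs

Let $\varphi\in C^3(\mathbb R)$ satisfy $\varphi''>0$. Denote by $\mathcal C(\varphi)$ the class of problems (1)–(2) in which $U$ is a compact interval and $h$, $g$ and $f-\varphi(u)$ are affine in $(x,u)$, with $C^\infty$ coefficients in $t$. These problems are convex–concave, so all their local minimizers are global.

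**Theorem 6.1.** *(Spurious minimizers) If $\varphi$ is not a quadratic polynomial, there are a problem in $\mathcal C(\varphi)$ and $\gamma>0$ with the following property. For every sequence $0\le\delta_N\to0$ and all large $N$, the DT problem has at least $2^{\lfloor\gamma N\rfloor}$ local minimizers with distinct controls and with $\lambda\ge\lambda^*+\gamma$. They are KKT points with $\|\mu\|_N/\nu$ uniformly bounded, and they are strict local minimizers if $\delta_N=0$.*

*Proof.* We construct controls that alternate between an interior value and an endpoint of $U$.

**Step 1. The data.** There is an interval on which $\varphi'''\ne0$. An affine change of the control does not alter the DT problem, and affine terms may be moved between $\varphi$ and $f-\varphi$. So we may assume

$$U=[0,2],\qquad \varphi(0)=\varphi'(0)=0,\qquad \varphi'''<0\ \text{ on }U.$$

Put $\kappa=\varphi'(1)$ and $\theta=\kappa-\varphi(1)$. Since $\varphi'$ is increasing and strictly concave, $0<\theta<\kappa/2$. Choose $\theta'\in(\theta,\kappa/2)$, and then $M>1$ with $(M-1)\kappa>2M\theta'$.

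We need $\eta\in C_c^\infty(-1,1)$ with $\eta\ge-\theta'$, with $\eta\le0$ on $[-\frac12,\frac12]$, and with

$$\int_{-1}^1\frac{\theta+\eta}{\rho}\,dt=0,\qquad \int_{-1}^1\frac{(\rho+M)\eta}{\rho^2}\,dt=0.\tag{20}$$

Take a smooth cutoff $0\le\eta_1\le1$ of compact support with $\theta'\int\eta_1/\rho>\theta\int1/\rho$. Take a bump $\eta_2\ge0$ supported near $t=1$, scaled so that $\eta_2-\theta'\eta_1$ satisfies the second equation. As its support approaches $1$, we have $\int\eta_2/\rho\to0$, because $(\rho+M)/\rho\to\infty$. We can thus arrange $\int(\eta_2-\theta'\eta_1)/\rho<-\theta\int1/\rho$. Multiplying $\eta_2-\theta'\eta_1$ by a number in $(0,1)$ gives $\eta$.

Put $b=(\rho+M)\eta/\rho\in C_c^\infty(-1,1)$, and define

$$h=tu,\qquad f=f_0+\varphi(u)-(\kappa+\eta(t))u,\qquad g=1-b(t)u/\Lambda,\qquad \alpha=0.$$

Here $\Lambda>0$ is so large that $g\ge1/2$. The constant $f_0$ is fixed by

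$$\int_{-1}^1\big[(f-\Lambda g)(t,1)+(f-\Lambda g)(t,0)\big]\,dt=0.\tag{21}$$

Strict convexity gives $\int(f-\Lambda g)(t,\frac12)\,dt<0$. Hence $\lambda^*<\Lambda$.

**Step 2. Two Hamiltonians.** For $\omega=(\lambda,c)\in\mathbb R\times\mathbb R^3$, put

$$K^\pm(t,\varrho,u;\omega)=\varrho\,(f-\lambda g)\pm c\cdot\Phi.$$

Let $\omega^*=(\Lambda,(0,M,0))$. At $\omega^*$ and $\varrho=\rho(t)$, up to terms independent of $u$,

$$K^+=(M+\rho)(\varphi-\kappa u),\qquad K^-=-(M-\rho)(\varphi-\kappa u)+2M\eta u.$$

Thus $K^+$ is strongly convex, with minimizer $u=1$. Moreover,

$$K_u^-\big|_{u=0}\ge(M-1)\kappa-2M\theta'>0,\qquad K_u^-\big|_{u=2}<0\quad\text{for }|t|\le\tfrac12.\tag{22}$$

By (7), the strong convexity and the two signs persist at $(t,\varrho)=(\tau_k,\rho_k)$ for large $N$ and $\omega$ near $\omega^*$.

With $\varrho=\rho(t)$, define

$$D(\omega)=\frac12\int_{-1}^1\Big[\min_{u\in U}K^++K^-\big|_{u=0}\Big]\frac{dt}{\rho},\qquad G=(D,\nabla_cD).$$

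The function $D$ is $C^2$ near $\omega^*$. We have $\Phi(t,1)-\Phi(t,0)=(t,-\theta-\eta,-b/\Lambda)$, so (20) and (21) give $G(\omega^*)=0$. At $\omega^*$, we also have $\partial_\lambda D<0$ and

$$\nabla_c^2D=-\frac12\int_{-1}^1\frac{\Phi_u\Phi_u^T}{(M+\rho)\,\varphi''(1)\,\rho}\,dt,\qquad \Phi_u=\Phi_u(t,1)=(t,-\eta,-b/\Lambda).$$

The functions $t,\eta,b$ are linearly independent. Indeed, the last two have compact support, and $b/\eta$ is nonconstant on every interval where $\eta\ne0$. So $\nabla_c^2D$ is negative definite. Since $\nabla_cD(\omega^*)=0$, the matrix $G'(\omega^*)$ is block triangular and invertible.

**Step 3. Feasible points.** Fix a closed ball $\mathcal B$ around $\omega^*$ on which Step 2 applies and $\lambda>\max\{0,(\Lambda+\lambda^*)/2\}$. Choose it so small that $\omega\mapsto\omega-G'(\omega^*)^{-1}G(\omega)$ maps $\mathcal B$ into the concentric ball of half the radius.

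For small $\gamma$ and large $N$, select $\lfloor\gamma N\rfloor$ indices with $\sigma_k=-1$ and $|\tau_k|\le\frac12$. Let $\mathcal K$ be any subset of them. For $\omega\in\mathcal B$, set $\mu_k=(0,1,-\lambda)+S_kc$, so that

$$\mu_k\cdot\Phi(\tau_k,u)=K^{\sigma_k}(\tau_k,\rho_k,u;\omega)/\rho_k.$$

Define

$$u_k=\begin{cases}\arg\min_UK^+(\tau_k,\rho_k,\cdot\,;\omega),&\sigma_k=1,\\ 2,&k\in\mathcal K,\\ 0,&\text{otherwise}.\end{cases}$$

By (22), each $u_k$ is a strict local minimizer of $\mu_k\cdot\Phi(\tau_k,\cdot)$ on $U$.

Let $G_N(\omega)$ be the set of all vectors

$$\Big(\sum w_k\mu_k\cdot(\Phi_k+r_k)-(2+\lambda)\delta_N,\ \ \sum w_kS_k(\Phi_k+r_k)\Big),$$

where $|r_k|_\infty\le\delta_N$ and (12) holds. This map has a closed graph and nonempty compact convex values. By (8), all its values equal $G(\omega)+O(\gamma)+o(1)$, uniformly in $\omega$ and $\mathcal K$.

For $\gamma$ small and $N$ large, $\omega\mapsto\omega-G'(\omega^*)^{-1}G_N(\omega)$ therefore maps $\mathcal B$ into itself. Kakutani's fixed point theorem gives $\omega\in\mathcal B$ with $0\in G_N(\omega)$.

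The second block of this equation is (6). It determines $\xi$ once we set $\xi_0=(0,-\delta_N,\delta_N)$. The first block then says that $y_N-\lambda z_N=\delta_N$. Thus the point is feasible. It satisfies the KKT conditions with $\nu=1$, $\mu_*=-\ell$ and the multipliers $\mu_k$, whose norms $\|\mu\|_N$ are bounded.

**Step 4. Local minimality.** Let $(\check\lambda,\check\xi,\check u)$ be a nearby feasible point. By its own hidden constraints,

$$\check y_N-\lambda\check z_N=\check y_0-\lambda\check z_0+\sum w_k\,\mu_k\cdot(\check\Phi_k+\check r_k).$$

The quantities $\check y_0-\lambda\check z_0$, $\mu_k\cdot\check\Phi_k$ and $\mu_k\cdot\check r_k$ are each at least their values at our point. Hence

$$\check y_N-\lambda\check z_N\ge\delta_N\ge\check y_N-\check\lambda\check z_N,$$

and the first inequality is strict unless $\check u=u$. Since $\check z_N>0$, we get $\check\lambda\ge\lambda$. If $\delta_N=0$, the control determines the whole point, so the minimum is strict.

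Different sets $\mathcal K$ give different controls. Taking $\gamma\le(\Lambda-\lambda^*)/2$ completes the proof. □

Theorem 6.1 and Corollary 5.3 give an exact criterion.

**Corollary 6.2.** *Let $\delta_N\to0$ and $N\delta_N\to\infty$, and let $\varphi\in C^3(\mathbb R)$ satisfy $\varphi''>0$. The following are equivalent.*

*i) For every problem in $\mathcal C(\varphi)$, the values along every sequence of local minimizers of (3)–(5) converge to $\lambda^*$.*

*ii) The function $\varphi$ is a quadratic polynomial.*

## 7. Examples

Both examples are solved analytically. Together they show that Theorem 5.2(a) becomes false for any tolerance sequence with $\liminf N\delta_N=0$. Put $\beta_k=w_kP_k$ and $\mathsf B=\sum|\beta_k|\le2/\sqrt N$. The functional $\mathcal L_N(\zeta)=\sum\beta_k\zeta(\tau_k)$ annihilates polynomials of degree less than $N$ and is positive on $t^N$. It is therefore a positive multiple of the $N$th divided difference.

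**Example 7.1.** *(Rapid convergence to a wrong control)* Let $\delta_N=0$ and $j\in\{1,2\}$. With $s(u)=u_1^2+u_2^2-u_1$, consider

$$h=u_2-e^t,\qquad f=1+s(u)+u_1^ju_2,\qquad g=2-s(u),\qquad\alpha=0.$$

Take $U=[0,\frac12]\times[-\frac12,\frac12]$ for $j=1$, and $U=[-\frac12,\frac12]^2$ for $j=2$. Both problems are convex–concave, and the first satisfies the strict Assumption Q. For constant controls, $J(0,0)=1/2$ and $J(\frac12,0)=1/3$. We show that strict local minimizers converge to the zero control.

The hidden constraints are equivalent to

$$\sum\beta_ku_{2,k}=\mathcal L_N(e^t)>0,\qquad \sum\beta_ks(u_k)=0,\qquad \sum\beta_ku_{1,k}^ju_{2,k}=0.\tag{23}$$

On the interval of $\kappa$ where all $1+\kappa P_k$ are positive, $\sum w_kP_k^3/(1+\kappa P_k)^2$ runs from $+\infty$ to $-\infty$. Choose a zero $\kappa$, and put

$$u_{1,k}=0,\qquad u_{2,k}=\frac{aP_k}{1+\kappa P_k},$$

where $a>0$ is fixed by the first equation of (23). All three equations then hold.

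The vector $u_2$ is the unique minimizer of $\sum w_k[(1+\kappa P_k)v_k^2-2aP_kv_k]$. So it uniquely minimizes $\|v\|_N$ subject to $\sum\beta_kv_k=\mathcal L_N(e^t)$ and $\sum\beta_kv_k^2=0$. Comparison with $v_k=\sigma_k\mathcal L_N(e^t)/\mathsf B$ and Taylor's theorem give

$$\|u_2\|_N\le\sqrt2\,\mathcal L_N(e^t)/\mathsf B\le\sqrt2\,e/N!.$$

Since $w_k\ge2/(N(N+1))$, the controls lie in $U$ for large $N$.

At any nearby feasible point, $\beta_k\check u_{2,k}>0$ and $\check u_{1,k}^j\ge0$. The third equation of (23) then forces $\check u_1=0$. The objective becomes $(2+\|\check u_2\|_N^2)/(4-\|\check u_2\|_N^2)$, which increases with $\|\check u_2\|_N$. Our point is therefore a strict local minimizer.

The interpolated controls tend to $0$ and $\xi'$ tends to $(-e^t,1,2)$, uniformly and faster than any geometric sequence. So these local minimizers satisfy [19, Assumption 1], yet their limit is not optimal and, by Lemma 2.1, not even stationary. Thus [19, Theorem 6.1] does not extend to strict local minimizers of the unrelaxed problem. Both problems meet the nondegeneracy condition in Theorem 5.2(c). The choice $j=1$ shows that this case needs interior controls, and $j=2$ shows that it needs quadratic dependence.

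**Example 7.2.** *(Small positive tolerances)* Suppose that $\delta_N>0$ and $N\delta_N\to0$ along a subsequence, to which we restrict $N$. Consider

$$h=u,\qquad f=1+u^2+\zeta(t),\qquad g=2+u,\qquad U=[-1,1],\qquad\alpha=0,$$

where $\zeta\in C^1$ and $\|\zeta\|_\infty<1/2$. The problem is convex–concave and satisfies the strict Assumption Q. Also $\Theta(0)=2J(0)>0$. We find $\zeta$ for which KKT points converge to $u=0$ along a further subsequence.

Fix a large $N$. For a large number $\kappa$, put

$$v_k=\frac{1-P_k}{2(1+\kappa P_k)},\qquad u_k=\lambda v_k,\qquad \mu_k=\big(0,\ 1+\kappa P_k,\ -\lambda(1-P_k)\big).$$

Set $\xi_0=(0,-\delta_N,\delta_N)$ and $r_k=(0,-\sigma_k\delta_N,\delta_N)$. Then subtract $\chi=\sum\beta_ku_k/w_N$ from the first and third components of $r_N$.

As $\kappa\to\infty$, we have $v_k\to0$ and $\kappa\sum\beta_kv_k\to1$. So there is $\kappa_N$ such that, for $\kappa\ge\kappa_N$ and $\lambda\in[\frac18,1]$,

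$$\max|u_k|\le1/N,\qquad 0\le\chi\le\delta_N,\qquad \operatorname{sign}(1+\kappa P_k)=\sigma_k.$$

Conditions (10)–(12) hold with $\nu=1$, as do the hidden constraints for $x$ and $z$. Compute $y_N,z_N$ from $\xi_N=\xi_0+\sum w_k(\Phi_k+r_k)$. After enlarging $\kappa_N$, the map $\lambda\mapsto(y_N-\delta_N)/z_N$ is a contraction of $[\frac18,1]$, uniformly in $\zeta$. Its fixed point $\lambda(\kappa)$ is continuous in $\kappa$. With $\mu_*=-\ell$, we obtain a KKT point as soon as the hidden constraint for $y$ holds. That constraint is

$$\mathcal L_N(\zeta)=\delta_N\mathsf B-\lambda(\kappa)^2R(\kappa),\qquad R(\kappa)=\sum\beta_kv_k^2.\tag{24}$$

The rational function $R$ has poles and vanishes at infinity. We may thus assume $0<|R(\kappa_N)|\le\delta_N\mathsf B$. By continuity, $\lambda(\kappa)^2R(\kappa)$ takes every value strictly between $0$ and $R(\kappa_N)/64$. Hence (24) is solvable whenever $\mathcal L_N(\zeta)$ lies in a certain open interval $\mathcal J_N\subset(0,2\delta_N\mathsf B)$, which does not depend on $\zeta$.

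For each $i$, the set of $\zeta\in C^1$ with $\mathcal L_N(\zeta)\in\mathcal J_N$ for some $N\ge i$ is open. To see that it is dense, let $\psi_N=\int_0^tT_{N-1}$, where $T_{N-1}$ is the Chebyshev polynomial. Then $\|\psi_N\|_{C^1}\le2$, and comparing leading coefficients gives

$$\mathcal L_N(\psi_N)=\frac{2^{2N-1}}{N^2\binom{2N}{N}}\ge\frac12N^{-3/2}.$$

Given a polynomial of degree less than $N$, adding a multiple of $\psi_N$ of size $O(N\delta_N)$ therefore places its value under $\mathcal L_N$ in $\mathcal J_N$. By Baire's theorem, some $\zeta$ with $\|\zeta\|_\infty<1/2$ satisfies $\mathcal L_N(\zeta)\in\mathcal J_N$ for infinitely many $N$. This is the required function.

## 8. Conclusions

In this paper, we analyzed the points that a local solver can return for the Legendre pseudospectral discretization of a CTNFP problem. Under Assumption Q, with $\delta_N\to0$ and $N\delta_N\to\infty$, all stationary points asymptotically satisfy the Pontryagin principle. If the problem is also convex–concave, their values converge to the global optimum. For nonquadratic control costs, the hidden constraints can create exponentially many spurious local minimizers. Raising the degree of all states by one restores asymptotic stationarity for all problems of Section 2. We have not settled the borderline case in which $N\delta_N$ stays between positive constants, nor whether Example 7.2 has a $C^\infty$ counterpart for polynomially small tolerances. State constraints are left for future work.

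## References

[1] G. Abadia-Doyle, W. W. Hager, A. V. Rao, *Integral form of Legendre-Gauss-Lobatto collocation for optimal control*, arXiv:2506.13938 (2025).

[2] Abhijeet, M. N. G. Mohamed, A. Sharma, S. Chakravorty, *Convexity in optimal control problems*, arXiv:2404.08621 (2024).

[3] A. V. Arutyunov, *Optimality Conditions: Abnormal and Degenerate Problems*, Kluwer, Dordrecht, 2000.

[4] A. Autran, *Quadrature-induced local minima in structure-preserving Lotka-Volterra control*, arXiv:2611.20131 (2026).

[5] I. Bykadorov, A. Ellero, S. Funari, E. Moretti, *Dinkelbach approach to solving a class of fractional optimal control problems*, J. Optim. Theory Appl. **142** (2009), 55–66.

[6] C. Canuto, M. Y. Hussaini, A. Quarteroni, T. A. Zang, *Spectral Methods in Fluid Dynamics*, Springer, New York, 1988.

[7] W. Dinkelbach, *On nonlinear fractional programming*, Management Sci. **13** (1967), 492–498.

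[8] G. Elnagar, M. A. Kazemi, M. Razzaghi, *The pseudospectral Legendre method for discretizing optimal control problems*, IEEE Trans. Automat. Control **40** (1995), 1793–1796.

[9] D. Garg, M. Patterson, W. W. Hager, A. V. Rao, D. A. Benson, G. T. Huntington, *A unified framework for the numerical solution of optimal control problems using pseudospectral methods*, Automatica **46** (2010), 1843–1851.

[10] Q. Gong, I. M. Ross, W. Kang, F. Fahroo, *Connections between the covector mapping theorem and convergence of pseudospectral methods for optimal control*, Comput. Optim. Appl. **41** (2008), 307–335.

[11] W. W. Hager, H. Hou, A. V. Rao, *Convergence rate for a Radau collocation method applied to unconstrained optimal control*, arXiv:1508.03783 (2015).

[12] W. W. Hager, J. Liu, S. Mohapatra, A. V. Rao, X.-S. Wang, *Convergence rate for a Gauss collocation method applied to constrained optimal control*, SIAM J. Control Optim. **56** (2018), 1386–1411.

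[13] W. Kang, *On the rate of convergence for the pseudospectral optimal control of feedback linearizable systems*, arXiv:0904.0833 (2009).

[14] E. Polak, *Optimization: Algorithms and Consistent Approximations*, Springer, New York, 1997.

[15] A. Schwartz, E. Polak, *Consistent approximations for optimal control problems based on Runge–Kutta integration*, SIAM J. Control Optim. **34** (1996), 1235–1269.

[16] I. M. Stancu-Minasian, *Fractional Programming: Theory, Methods and Applications*, Kluwer, Dordrecht, 1997.

[17] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, Providence, 1975.

[18] C. F. Wen, H. C. Wu, *Using the Dinkelbach-type algorithm to solve the continuous-time linear fractional programming problems*, J. Global Optim. **49** (2011), 237–263.

[19] Y. Yang, M. H. Noori Skandari, J. Zhang, *A pseudospectral method for continuous-time nonlinear fractional programming*, Filomat **38** (2024), 1947–1961.

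[20] G. J. Zalmai, *Optimality conditions and duality for a class of continuous-time generalized fractional programming problems*, J. Math. Anal. Appl. **153** (1990), 356–371.

[21] Y. Zou, F. Jiang, *Re-examining the Legendre-Gauss-Lobatto pseudospectral methods for optimal control*, arXiv:2507.01660 (2025).
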